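# A Short Solution of the Constrained Single-Class Classification Game

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Yaniv and Nisenson solved a single-class classification game in which the adversary must keep a prescribed divergence from the target distribution. They showed that a linear program yields an optimal randomized classifier, and that outside a degenerate case every optimal attack uses at most two events. We give a short, self-contained proof of both results for their whole family of divergences. The learner is handled by a running minimum, and the adversary by a greedy pairing of probability mass followed by Jensen's inequality. No derivatives are used, and the linear program is obtained without separating out the degenerate case.

## 1. Introduction

In *single-class classification (SCC)* a learner must recognize observations that do not come from a given target distribution, without knowing where they do come from. Authentication is a typical example: the system knows how the legitimate user behaves, and an intruder may behave in whatever way is hardest to detect.

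El-Yaniv and Nisenson (2010), abbreviated EN below, model this as a zero-sum game. Their central result, Theorem 23, solves the game on a finite space when the attacking distribution must have divergence at least $\Lambda$ from the target. Although the set of attacks is in general infinite and non-convex, an explicit linear program gives the value and an optimal learner strategy.

The original proof has three stages. A nested induction shows that the learner can play monotonically (Theorem 6). A six-part structural lemma, Lagrange multipliers and an implicit-function argument then bound the support of an optimal attack (Lemma 18 and Theorem 19), and the remaining attacks are classified (Lemma 21). That analysis excludes the so-called vulnerable classifiers, so a further perturbation argument shows that the program is correct for them too (Lemma 24).

We replace these stages by Lemmas 3 and 4, which hold without any exceptional case. The linear program follows directly (Theorem 6), as do the support theorem (Theorem 5) and the program for the dual problem (Section 7). No result of EN is assumed. Their results on deterministic classifiers and continuous spaces are separate matters and are not treated here.

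## 2. Problem Formulation

Let $\Omega=\{1,\dots,N\}$, let $\mathcal X$ be the simplex of distributions on $\Omega$, and let $X^{(j)}$ be the point mass at $j$. Fix a tolerance $0<\delta<1$ and a *target distribution* $P\in\mathcal X$. As in EN, all $p_i$ are positive.

The learner picks a *rejection function* $r:\Omega\to[0,1]$. Its rejection rate under a distribution $Q$ is $\rho(r,Q)=\sum_i r(i)q_i$, and it is *valid* if $\rho(r,P)\le\delta$. The adversary sees $r$ and picks a member of
$$\mathcal Q_\Lambda=\{Q\in\mathcal X: D(Q)\ge\Lambda\},$$
which is assumed non-empty. Here $D=D_P$ is a divergence from $P$. The learner is thus guaranteed the rate
$$V(r)=\min_{Q\in\mathcal Q_\Lambda}\rho(r,Q),$$
and the worst-case type II error is $1-V(r)$. A minimizing $Q$ is a *best response* to $r$. A valid $r$ is *optimal* if it maximizes $V$ among valid functions.

For $j\ne k$, let $t(Q,j,k)$ be the distribution obtained from $Q$ by moving all the mass of $k$ to $j$.

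**Definition 1 (EN).** A function $D:\mathcal X\to\mathbb R$ is

- *2-symmetric* if $D(t(Q,j,k))=D(t(Q,k,j))$ whenever $p_j=p_k$;
- *receding* if $D(t(Q,j,k))>D(Q)$ whenever $p_j<p_k$ and $q_k>0$.

Throughout, $D$ is 2-symmetric, receding, continuous and strictly convex. Examples are the KL-divergence $D(Q\|P)$ and the squared distance $\|Q-P\|^2$.

**Remark 2.** EN also require differentiability, which we do not need. They leave continuity on the boundary implicit, but use it in their Lemmas 18 and 22. Without it the coefficients of their program, the roots in Section 6.1 below, need not exist.

## 3. Related Work

The game was introduced by El-Yaniv and Nisenson (2006) and extended to the present family of divergences in EN. We know of no later proof of their theorem. Three small observations below come from EN and are reproved here: inequality (1), the construction in Section 6.1, and the tightness step in Theorem 5. They appear in their Lemmas 15, 22 and 18(i), respectively.

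The adversary solves a linear program with one *reverse convex* constraint. Hillestad and Jacobsen (1980) showed that the feasible region of such a problem has a polytope as its convex hull, and that some optimum lies on an edge of the polytope defined by the linear constraints. Lemma 4 is an explicit form of this fact for the simplex, so we claim no novelty for its statement. What we supply is a direct proof that needs no separating hyperplanes, extreme points or dimension counting, and that produces exactly the attacks appearing in the program.

The ingredients of that proof are classical. Applying convexity to the points where edges leave a convex set is the idea behind the cuts of Tuy (1964) and Balas (1971). Towle and Luedtke (2019) use explicit decompositions of this kind along the edges at a single vertex. Our greedy step is the one in the northwest-corner rule for transportation problems (see Dantzig, 1963) and in the alias method (Walker, 1977). On the learner's side, replacing a classifier by the worst value the opponent can reach is a familiar device in strategic classification (e.g., Hardt, Megiddo, Papadimitriou, & Wootters, 2016).

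## 4. An Informal Look

The adversary can always move mass to a rarer event without violating the constraint. The learner therefore gains nothing by rejecting a common event more often than a rarer one. This explains the ordering constraints of the program.

The remaining constraints come from attacks on one or two events. A rare event can be played alone, whereas a common event must be mixed with enough of a rare one. Given any attack, we pair off rare and common mass in the proportions that just meet the constraint. If the rare mass ran out first, the whole attack would fall short of $\Lambda$. Hence every attack splits into such pairs and single rare events.

## 5. On the Optimality of Monotone Rejection Functions

Following EN, we call $r$ *strictly monotone* if $p_j\le p_k$ implies $r(j)\ge r(k)$. In particular, such a function treats equally probable events alike. For any rejection function $r$, define its *running minimum*
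$$\bar r(k)=\min\{r(j):p_j\le p_k\}.$$
It is strictly monotone, and $\bar r\le r$.

**Lemma 3 (Running Minimum).** $V(\bar r)=V(r)$.

**Proof.** First note that, for $j\neq k$,
$$p_j\le p_k\quad\Longrightarrow\quad D(t(Q,j,k))\ge D(Q).\tag{1}$$
For $p_j<p_k$ this holds because $D$ is receding. For $p_j=p_k$ it holds by convexity, since $Q$ lies on the segment joining $t(Q,j,k)$ to $t(Q,k,j)$ and $D$ takes equal values at the two ends.

Let $\sigma(k)$ be the least index attaining the minimum that defines $\bar r(k)$. Then $\sigma(\sigma(k))=\sigma(k)$, because the indices competing for $\sigma(k)$ include $\sigma(k)$ and are among those competing for $k$. Given $Q\in\mathcal Q_\Lambda$, move the mass of each $k\ne\sigma(k)$ to $\sigma(k)$, one event at a time. The result $Q'$ lies in $\mathcal Q_\Lambda$ by (1). No mass moves twice, so
$$\rho(\bar r,Q)=\sum_k q_k\,r(\sigma(k))=\rho(r,Q')\ge V(r).$$
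Thus $V(\bar r)\ge V(r)$. The reverse inequality follows from $\bar r\le r$. ∎

## 6. The Constrained Adversary: Attacks and Optimal Strategies

### 6.1 Basic Attacks

We first define the quantities that appear in the program. Partition $\Omega$ into *level sets* $S_1,\dots,S_K$ of equally probable events, in increasing order of event probability. Also partition it into
$$L=\{j:D(X^{(j)})>\Lambda\},\qquad M=\{j:D(X^{(j)})=\Lambda\},\qquad H=\{j:D(X^{(j)})<\Lambda\}.$$
Applied to point masses, Definition 1 says that $D(X^{(j)})$ is constant on each level set and strictly decreases from one level set to the next. By convexity, $\mathcal Q_\Lambda\ne\emptyset$ forces $H\ne\Omega$. Hence $L\cup M=S_1\cup\dots\cup S_w$ for some $w\ge1$, and $M$ is either empty or equal to $S_w$.

For $j\in S_l\subseteq L$ and $k\in S_h\subseteq H$, the equation
$$D\big(qX^{(j)}+(1-q)X^{(k)}\big)=\Lambda$$
has a root $q\in(0,1)$ by continuity. The root is unique, since convexity and $D(X^{(k)})<\Lambda$ keep the left side below $\Lambda$ on $[0,q)$. By 2-symmetry, the left side does not change when $j$ or $k$ is replaced by another member of its level set. We may therefore denote the root by $q^{(l,h)}$ and put
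$$X^{(j,k)}=q^{(l,h)}X^{(j)}+\big(1-q^{(l,h)}\big)X^{(k)}.$$
The *basic attacks* are the members of the finite set
$$\mathcal B=\{X^{(j)}:j\in L\cup M\}\cup\{X^{(j,k)}:j\in L,\ k\in H\}\subseteq\mathcal Q_\Lambda .$$

### 6.2 Solving the Game

**Lemma 4 (Pairing).** Every $Q\in\mathcal Q_\Lambda$ is a convex combination of basic attacks. Consequently, for every rejection function $r$,
$$V(r)=\min_{X\in\mathcal B}\rho(r,X).\tag{2}$$

**Proof.** Start with the vector $R=Q$. While $R_j,R_k>0$ for some $j\in L$ and $k\in H$, subtract from $R$ the largest multiple of $X^{(j,k)}$ that leaves it non-negative. Each step sets a positive entry to zero, so the process stops, with
$$Q=\sum_{j\in L,\,k\in H}\alpha_{jk}X^{(j,k)}+\sum_{i}R_iX^{(i)}.$$
The coefficients are non-negative, and comparing total mass shows that they sum to one.

Suppose $R_k>0$ for some $k\in H$. Since the process has stopped, $R$ vanishes on $L$. Every distribution with positive weight on the right then has $D\le\Lambda$, and $X^{(k)}$ has $D<\Lambda$. Jensen's inequality gives $D(Q)<\Lambda$, a contradiction. So $R$ vanishes on $H$, and only basic attacks have positive weight.

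Equation (2) follows because $\rho(r,\cdot)$ is linear and $\mathcal B\subseteq\mathcal Q_\Lambda$. ∎

Thus *some* best response is always basic. EN call $r$ *vulnerable* if it attains its minimum value $r_{\min}$ on $L\cup M$. For all other $r$, *every* best response is basic. This is the content of their Theorem 19 and Lemma 21. We do not need it for the linear program.

**Theorem 5 (Optimal Attacks).** If $r$ is not vulnerable, every best response to $r$ is either $X^{(j)}$ with $j\in M$, or $X^{(j,k)}$ with $j\in L$ and $k\in H$. In particular, its support has size at most two.

**Proof.** Each basic attack puts positive mass on $L\cup M$, so $V(r)>r_{\min}$ by (2). Choose $i$ with $r(i)=r_{\min}$. If a best response $Q$ had $D(Q)>\Lambda$, then for small $\varepsilon>0$ the distribution $(1-\varepsilon)Q+\varepsilon X^{(i)}$ would lie in $\mathcal Q_\Lambda$ and have a lower rejection rate. Hence all best responses have $D=\Lambda$.

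Write a best response $Q$ as a combination of distinct basic attacks with positive weights. By linearity each of them is a best response, and so has $D=\Lambda$. If there were two or more, strict convexity would give $D(Q)<\Lambda$. Therefore $Q$ is itself a basic attack with $D(Q)=\Lambda$. ∎

We now prove the main theorem, Theorem 23 of EN.

**Theorem 6 (The Linear Program).** The program
$$
\begin{aligned}
\underset{r_1,\dots,r_K,\,z}{\text{maximize}}\quad & z\\
\text{subject to}\quad
&\textstyle\sum_{i=1}^K r_i\,P(S_i)=\delta,\\
&1\ge r_1\ge\dots\ge r_K\ge0,\\
&r_w\ge z,\\
&q^{(l,h)}r_l+\big(1-q^{(l,h)}\big)r_h\ge z\qquad(S_l\subseteq L,\ S_h\subseteq H)
\end{aligned}\tag{3}
$$
has an optimal solution. For any optimal solution $(r^*,z^*)$, the rejection function equal to $r_i^*$ on $S_i$ is optimal, and the optimal type II error is $1-z^*$.

EN also list the constraint $r_m\ge z$ when $M=S_m$. In that case $m=w$, so their program is the same as (3).

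**Proof.** Identify vectors satisfying the second constraint with strictly monotone rejection functions. For these, the last two constraints say that $\rho(r,X)\ge z$ for all $X\in\mathcal B$, which by (2) means $V(r)\ge z$. So (3) maximizes $V$ over strictly monotone functions with $\rho(r,P)=\delta$. This set is compact and contains the constant $\delta$, and $V$ is continuous by (2). The maximum is therefore attained, and $z^*=V(r^*)$.

Now let $r$ be any valid function. Since $\rho(\bar r,P)\le\delta<1$, there is an $\varepsilon\in[0,1)$ for which $r'=(1-\varepsilon)\bar r+\varepsilon$ satisfies $\rho(r',P)=\delta$. The function $r'$ is strictly monotone and $r'\ge\bar r$. By Lemma 3,
$$V(r)=V(\bar r)\le V(r')\le z^*.$$
Hence the valid function $r^*$ is optimal. ∎

**Remark 7.** The proof of Theorem 6 uses convexity of $D$ but not strict convexity. Also, Lemma 24 of EN is now a corollary. If $r^*$ is vulnerable, then $r^*_{\min}=V(r^*)\ge\delta=\rho(r^*,P)$, which forces $r^*\equiv\delta$.

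## 7. On the Dual SCC Problem

In the dual problem a bound $\delta_{\mathcal Q}\in[0,1]$ on the type II error is given, and the learner minimizes $\rho(r,P)$ subject to $V(r)\ge1-\delta_{\mathcal Q}$. The same two lemmas give Theorem 46 of EN, without passing through an equivalence between the two problems.

**Theorem 8 (The Dual Program).** Minimizing $\sum_i r_iP(S_i)$ subject to the last three constraints of (3), with $z=1-\delta_{\mathcal Q}$, yields an optimal rejection function for the dual problem and the optimal type I error.

**Proof.** Replacing $r$ by $\bar r$ preserves $V$ by Lemma 3 and does not increase $\rho(r,P)$. So it suffices to consider strictly monotone functions. For these, by (2), the last two constraints are equivalent to $V(r)\ge1-\delta_{\mathcal Q}$. ∎

## 8. Concluding Remarks

The proof separates the roles of the assumptions on the divergence. Convexity and continuity alone reduce the adversary to finitely many attacks. The transfer inequality (1) is what allows the learner to play monotonically. Strict convexity serves only to exclude best responses that are not basic.

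In particular, if the roots are indexed by pairs of events rather than pairs of level sets, Lemma 4 holds for every continuous convex $D$. The game is then still a finite linear program, with one rejection variable per event and no ordering constraints. We have not obtained a closed form for the value of (3), a question raised by EN.

## References

Balas, E. (1971). Intersection cuts: A new type of cutting planes for integer programming. *Operations Research, 19*, 19–39.

Dantzig, G. B. (1963). *Linear programming and extensions*. Princeton University Press.

El-Yaniv, R., & Nisenson, M. (2006). Optimal single-class classification strategies. In *Advances in Neural Information Processing Systems 19*.

El-Yaniv, R., & Nisenson, M. (2010). *On the foundations of adversarial single-class classification*. arXiv:1010.4466.

Hardt, M., Megiddo, N., Papadimitriou, C., & Wootters, M. (2016). Strategic classification. In *Innovations in Theoretical Computer Science*.

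Hillestad, R. J., & Jacobsen, S. E. (1980). Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization, 6*, 257–269.

Towle, E., & Luedtke, J. (2019). *Intersection disjunctions for reverse convex sets*. arXiv:1901.02112.

Tuy, H. (1964). Concave programming under linear constraints. *Soviet Mathematics Doklady, 5*, 1437–1440.

Walker, A. J. (1977). An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software, 3*, 253–256.
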